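\documentclass[reqno]{amsart}

\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{abstract}
We determine how the dwell-time required by a barrier certificate grows with the size of a network in which every subsystem switches on its own clock. We consider rings of $N$ identical linear stochastic switched subsystems with nearest-neighbor coupling, and certificates of quadratic growth that contract at a prescribed rate under all admissible switching. Constant mode configurations are assumed to decay faster than this rate, uniformly in $N$. No small-gain or positivity condition is imposed. We prove that, except possibly at one critical rate, the least dwell-time is either \emph{bounded} or lies between $N/2-C$ and $CN$. The factor $1/2$ is optimal. The second case occurs exactly when a \emph{periodic travelling wave} of switches, in which each subsystem switches at most once, violates the prescribed rate. This rests on a formula of Berger--Wang type for such waves. It follows that, for rational data and off the critical rate, one can decide which case holds. For two-dimensional grids, in contrast, existence of a size-independent dwell-time is undecidable, even when every constant configuration is nilpotent.
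\end{abstract}

\title[Dwell-Time for Large Rings of Stochastic Switched Systems]{A Dwell-Time Dichotomy for Barrier Certificates of Large Rings of Linear Stochastic Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

{\bf Motivations.}
Nejati, Soudjani and Zamani~\cite{NSZ} study barrier certificates for networks of stochastic switched systems. They attach to each subsystem a counter which keeps its switches at least $k_d$ steps apart, and combine local certificates under a small-gain condition. Their dwell-time $k_d$ is computed from a single subsystem. For their circular cascade of $500$ subsystems, it equals $3$.

The counters are not synchronized. Once the number $N$ of subsystems exceeds $k_d$, some subsystem may switch at every step, and the network as a whole has no dwell-time. Suppose that no small-gain condition is available, and one knows only that the network is uniformly stable when the modes are held constant. Counting all switches, as in the average dwell-time method~\cite{HM}, shows that a dwell-time of order $N$ suffices. This leaves a wide range between $1$ and $N$. How does the least dwell-time actually grow? Can it be of order $\log N$ or $\sqrt N$? Can one tell from the subsystem whether it stays bounded?

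{\bf Contributions.}
We answer these questions for rings of identical linear subsystems with nearest-neighbor coupling and additive noise. The dynamics of both case studies of~\cite{NSZ} are of this form. We ask for a certificate of quadratic growth that contracts by a factor $\kappa$ under every admissible choice of modes. Two growth rates of the infinite chain govern the answer: the rate $\rho_0$ when no subsystem switches, and the rate $\rho_*$ when each subsystem switches at most once. We assume $\rho_0^2<\kappa<1$.

We show that the least dwell-time is bounded in $N$ if $\kappa>\rho_*^2$, and lies between $N/2-C$ and $CN$ if $\kappa<\rho_*^2$ (Theorem~\ref{thm:main}). The factor $1/2$ cannot be increased. The single value $\kappa=\rho_*^2$ is not covered. If $\rho_*>1$ and the noise is Gaussian and nondegenerate, then no dwell-time, however long, prevents excursions of size exponential in $N$ (Corollary~\ref{cor:safety}).

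The main step is Theorem~\ref{thm:wave}: whenever $\rho_*>\rho_0$, the rate $\rho_*$ is the supremum of the growth rates of periodic travelling waves of switches. Such a wave can be wound around a ring, with the modes reset on the opposite side. It is also a finite object, which makes the alternative decidable for rational data with $\kappa\ne\rho_*^2$ (Theorem~\ref{thm:decide}). On two-dimensional grids, no algorithm can even separate finite-time extinction under a fixed dwell-time from growth by a factor $2$ per step under dwell-time $\sqrt N$ (Theorem~\ref{thm:grid}).

{\bf Related Work.}
The small-gain results in~\cite{YL,SZ,LSZ,NSZ} give sufficient conditions for networks under local dwell-time or average dwell-time constraints, and~\cite{SSNZ} gives size-independent sufficient conditions under arbitrary switching. Converse theorems under dwell-time, such as~\cite{Wirth}, are exact but concern one system of fixed dimension. We know of no earlier exact criterion for a size-independent dwell-time, and of no result excluding intermediate growth. The mechanism has precedents. Hespanha~\cite{Hes} showed that the gain of a switched system can exceed the gains of all its modes however slowly it switches, and amplification by space-time patterns of coefficients is known in dynamic materials~\cite{Lurie}.

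Theorem~\ref{thm:wave} is an analogue of the Berger--Wang formula~\cite{BW} for the joint spectral radius. The operator version of that formula, due to Shulman and Turovski\u{\i} (see~\cite{Morris}), requires a precompact set of operators that can be multiplied in any order. Neither requirement holds here: the operators of the chain are in general not precompact, and a signal cannot be repeated in time without making subsystems switch again. We therefore use the position along the chain as the evolution variable, as in the spatial dynamics of~\cite{SS}. We then apply the multiplicative ergodic theorem of~\cite{GTQ} and adapt the cone arguments of~\cite{Kalinin,Morris}; see~\cite{BD} for periodic approximation of H\"older operator cocycles over compact spaces. The result for grids is a reduction from the infinite ribbon problem~\cite{AKKRS}. It differs from the undecidability result for the joint spectral radius in~\cite{BT}, since that quantity can be approximated to any accuracy.

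\section{Rings of Discrete-Time Stochastic Switched Systems}

\subsection{Notation}
We write $\Z_N=\Z/N\Z$, with $N\geq3$. The symbol $\|\cdot\|$ stands for the Euclidean or $\ell^2$ norm and the induced operator norm, and $\|\cdot\|_\infty$ for the maximum norm. For an operator $M$, we put $\spr(M)=\lim_j\|M^j\|^{1/j}$ and let $\|M\|_{\mathrm{ess}}$ be its distance from the compact operators. Spaces are real, and are complexified when spectra are discussed. Positive constants $C$ and $c$ may change from line to line, and never depend on $N$ unless $N$ is fixed.

\subsection{Discrete-Time Stochastic Switched Rings}
Let $P$ be a finite set of modes. The subsystem at site $i\in I$ has state $x_i\in\R^n$ and evolves by
\begin{equation}\label{eq:sys}
x_i(k+1)=A^-_{p}x_{i-1}(k)+A^0_{p}x_i(k)+A^+_{p}x_{i+1}(k)+b_p+R_p\varsigma_i(k),\qquad p=\p(k,i).
\end{equation}
Here $A_p^-,A_p^0,A_p^+,R_p\in\R^{n\times n}$ and $b_p\in\R^n$. The vectors $\varsigma_i(k)$ are i.i.d.\ with finite second moment, and $\p:\Z\times I\to P$ is the \emph{switching signal}. The network is the \emph{ring} $\Sigma_N$ if $I=\Z_N$, and the \emph{chain} if $I=\Z$. Its \emph{mirror image} is obtained by exchanging $A_p^-$ and $A_p^+$.

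For a configuration $p\in P^I$, let $A(p)$ be the operator on $\ell^2(I;\R^n)$ given by the linear part of~\eqref{eq:sys}. The transition operators are
\[
\Phi_\p(t,s)=A(\p(t-1,\cdot))\cdots A(\p(s,\cdot)),\qquad t\geq s,
\]
and their $n\times n$ blocks are denoted by $\Phi_\p(t,s)_{ij}$.

\begin{definition}
Site $i$ \emph{switches} at time $k$ if $\p(k,i)\neq\p(k-1,i)$. A signal has \emph{dwell-time} $k_d\in\N_{\geq1}$ if any two switching times of the same site differ by at least $k_d$. It is \emph{one-shot} if every site switches at most once.
\end{definition}

The worst-case growth rate of $\Sigma_N$ is
\[
\rho(N,k_d)=\lim_{t\to\infty}\ \sup_\p\|\Phi_\p(t,0)\|^{1/t},
\]
where $\p$ ranges over signals on $\Z_N$ with dwell-time $k_d$. By submultiplicativity, the limit exists and equals the infimum over $t$.

\subsection{Augmented Rings}
Following~\cite{NSZ}, the augmented state of $\Sigma_N$ is
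\[
(x,p,l)\in\R^{nN}\times P^N\times\{0,\dots,k_d-1\}^N.
\]
The next state $x'$ is given by~\eqref{eq:sys} with configuration $p$. A pair $(p',l')$ is an \emph{admissible successor} of $(p,l)$ if, for every $i$, one of the following holds:
\begin{itemize}
\item $p_i'=p_i$ and $l_i'=\min\{l_i+1,k_d-1\}$;
\item $l_i=k_d-1$, $p_i'\neq p_i$, and $l_i'=0$.
\end{itemize}
The mode sequences generated in this way, from arbitrary initial counters, are exactly the restrictions to $k\geq0$ of the signals with dwell-time $k_d$.

\section{Augmented Barrier Certificates}

\begin{definition}\label{def:abc}
Let $0<\kappa<1$. A measurable function $\mathcal B(x,p,l)$ is an \emph{augmented barrier certificate with rate $\kappa$} ($\kappa$-ABC) for $\Sigma_N$ with dwell-time $k_d$ if there are $\underline c,\overline c,\psi>0$ such that
\begin{gather}
\underline c\,\|x\|^2\leq\mathcal B(x,p,l)\leq\overline c\,(1+\|x\|^2),\label{eq:growth}\\
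\E\big[\mathcal B(x',p',l')\,\big|\,x,p,l\big]\leq\max\{\kappa\mathcal B(x,p,l),\psi\}\label{eq:drift}
\end{gather}
for all $(x,p,l)$ and all admissible successors $(p',l')$. The least $k_d$ for which a $\kappa$-ABC exists is denoted by $k_d^*(N,\kappa)$.
\end{definition}

\begin{remark}
Inequality~\eqref{eq:drift} is that of~\cite[Definition 3.2]{NSZ}. There it is required for only one successor, so that never switching is an option. We require it for all successors, which is what the local certificates of~\cite[Theorem 5.4]{NSZ} achieve by means of the dwell-time. Condition~\eqref{eq:growth} replaces the level-set conditions of~\cite{NSZ}, and implies them for a bounded initial set and a sufficiently distant unsafe set. The constants may depend on $N$, and $\mathcal B$ need not be compositional.
\end{remark}

The usual extremal norm construction (cf.~\cite{Wirth}) relates certificates to growth rates.

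\begin{proposition}\label{prop:abc}
A $\kappa$-ABC exists if $\rho(N,k_d)^2<\kappa$, and does not exist if $\rho(N,k_d)^2>\kappa$.
\end{proposition}

This proposition and the results of the next three sections are proved in the Appendix.

\section{Dwell-Time of Large Rings}

In this section, we describe $k_d^*(N,\kappa)$ through two quantities that do not involve $N$. On the chain, define
\[
a^0_t=\sup_{p\in P^\Z}\|A(p)^t\|,\qquad a^*_t=\sup_{\p\text{ one-shot}}\|\Phi_\p(t,0)\|.
\]
Both sequences are submultiplicative. We set
\[
\rho_0=\lim_{t\to\infty}(a_t^0)^{1/t},\qquad \rho_*=\lim_{t\to\infty}(a_t^*)^{1/t},
\]
so that $\rho_0\leq\rho_*$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(a)] The block $\Phi_\p(t,s)_{ij}$ vanishes if the distance from $i$ to $j$ exceeds $t-s$. It depends only on the values $\p(k,h)$ with $s\leq k<t$ and $h$ within distance $t-s$ of both $i$ and $j$.
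\item[(b)] For each $\theta_0>\rho_0$ there is $C_0>1$ such that, on the chain and on every ring,
\[
\|\Phi_\p(t,s)\|\leq C_0^{1+\mathfrak n}\,\theta_0^{t-s},
\]
where $\mathfrak n$ is the number of times in $(s,t)$ at which some site switches.
\item[(c)] If a signal on a ring has dwell-time $k_d\geq t-s$, then $\|\Phi_\p(t,s)\|\leq a^*_{t-s}$. In particular, $\rho(N,k_d)\leq(a^*_{k_d})^{1/k_d}$.
\end{itemize}
\end{lemma}

\begin{assumption}\label{ass}
The rate $\kappa$ satisfies $\rho_0^2<\kappa<1$.
\end{assumption}

By Lemma~\ref{lem:basic}, the first inequality means that $\|A(p)^t\|\leq C\theta_0^t$ for some $\theta_0<\sqrt\kappa$, uniformly over all rings and configurations. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the rings~\eqref{eq:sys} under Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] If $\kappa>\rho_*^2$, then $\sup_N k_d^*(N,\kappa)<\infty$.
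\item[(ii)] If $\kappa<\rho_*^2$, then there is a constant $C$ such that
\[
\frac N2-C\leq k_d^*(N,\kappa)\leq CN\qquad\text{for all }N.
\]
Moreover, $\rho(N,k_d)\to\rho_*$ whenever $k_d\to\infty$ and $N/2-k_d\to\infty$.
\end{itemize}
\end{theorem}

In case (ii), raising the dwell-time from a large constant to nearly $N/2$ therefore hardly changes the growth rate. Subsection~\ref{sec:relay} shows that $1/2$ cannot be replaced by a larger constant. For finite-horizon safety, the contrast is stronger.

\begin{corollary}\label{cor:safety}
Suppose that $\rho_0<1$, the $\varsigma_i(k)$ are standard Gaussian, and $x(0)$ is deterministic with $\|x(0)\|_\infty\leq1$.
\begin{itemize}
\item[(i)] If $\rho_*<1$, there are $k_d,C,c$ such that, for all $N$, $T_d\geq1$, $\lambda>0$, and all switching laws with dwell-time $k_d$, including noise-dependent ones,
\[
\mathbb P\Big\{\max_{0\leq k\leq T_d}\|x(k)\|_\infty\geq\lambda\Big\}\leq CNT_d\,e^{-c\lambda^2}.
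\]
\item[(ii)] If $\rho_*>1$ and every $R_p$ is invertible, there is $c>0$ with the following property. For all large $N$ and \emph{every} $k_d$, some one-shot signal with no switch before time $k_d$ gives
\[
\mathbb P\Big\{\max_{0\leq k\leq k_d+N}\|x(k)\|_\infty\geq e^{cN}\Big\}\geq1-e^{-cN}.
\]
\end{itemize}
\end{corollary}

\section{Construction of Switching Waves}

The difficult part of Theorem~\ref{thm:main} is the lower bound. The definition of $\rho_*$ supplies, for each horizon, a signal with large amplification. On a ring, this gives only a transient. Concatenating such transients may give nothing, because the output of one need not be amplified by the next, and the state may vanish while the counters recover. We need a pattern that reproduces itself.

\begin{definition}
A \emph{switching wave} is a one-shot signal $\p$ on the chain such that, for some integers $T\geq|L|\geq1$,
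\[
\p(k+T,i+L)=\p(k,i)\qquad\text{for all }k,i\in\Z.
\]
Its \emph{monodromy} is $M=S^L\Phi_\p(T,0)$, where $(Sx)_i=x_{i+1}$. Its \emph{growth rate} is $\rho(\p)=\spr(M)^{1/T}$.
\end{definition}

A wave is specified by $T$, $L$, and the modes and switching times of $|L|$ consecutive sites. Since $M^j=S^{jL}\Phi_\p(jT,0)$, we have $\rho(\p)\leq\rho_*$.

\begin{theorem}\label{thm:wave}
If $\rho_*>\rho_0$, then
\[
\rho_*=\sup\{\rho(\p):\ \p\text{ is a switching wave}\}.
\]
\end{theorem}

The next theorem transfers a wave to all large rings, whether or not $L$ divides $N$. Each site switches at most twice per revolution: once when the wave passes, and once when it is on the opposite side.

\begin{theorem}\label{thm:wrap}
Let $\p$ be a switching wave with $\rho(\p)>\rho_0$. There is a constant $C$ and, for all large $N$, a signal $\p_N$ on $\Z_N$ with dwell-time at least $NT/(2|L|)-C$, such that $\p_N(k+T,i+L)=\p_N(k,i)$ and the matrices $M_N=S^L\Phi_{\p_N}(T,0)$ satisfy
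\[
\liminf_{N\to\infty}\ \spr(M_N)^{1/T}\geq\rho(\p).
\]
\end{theorem}

\section{Computation of the Dwell-Time Regime}

Upper bounds on $\rho_*$ come from finite horizons, and Theorem~\ref{thm:wave} provides matching lower bounds.

\begin{theorem}\label{thm:decide}
There is an algorithm which, given rational matrices $A_p^-,A_p^0,A_p^+$ and a rational $\kappa\neq\rho_*^2$ satisfying Assumption~\ref{ass}, decides whether $k_d^*(N,\kappa)$ is bounded in $N$.
\end{theorem}

Now place identical subsystems on the torus $\Z_h^2$, so that $N=h^2$, and couple each one to its four neighbors. A mode then consists of five matrices. Signals, dwell-time, $A(p)$ and $\Phi_\p$ are defined as before.

\begin{theorem}\label{thm:grid}
Consider subsystems on two-dimensional tori with two modes, matrix entries in $\{0,2\}$, and $A(p)^3=0$ for every configuration $p$. No algorithm distinguishes the following cases, even under the promise that one of them holds.
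\begin{itemize}
\item[(a)] There is $k_d$ such that $\Phi_\p(k_d,0)=0$ on every torus, for every signal with dwell-time $k_d$.
\item[(b)] On every torus $\Z_h^2$, some signal with dwell-time $h$ satisfies $\|\Phi_\p(t,0)\|\geq2^t$ for all $t\geq0$.
\end{itemize}
\end{theorem}

Proposition~\ref{prop:abc} does not use the ring geometry. In case (a), one dwell-time thus gives a $\kappa$-ABC for all sizes and all $\kappa\in(0,1)$. In case (b), every certificate needs a dwell-time larger than $\sqrt N$.

\section{Case Study}

\subsection{A Cascade with Bounded Dwell-Time}
The circular cascade of~\cite[Subsection 7.2]{NSZ} has $A_p^+=0$, $A_p^-=0.01\,\mathrm{Id}$, and
\[
A_1^0=\begin{bmatrix}0.05&0\\0.9&0.03\end{bmatrix},\qquad A_2^0=\begin{bmatrix}0.02&-1.2\\0&0.05\end{bmatrix}.
\]
For both modes, $\|A_p^0\|\leq1.21$ and $\|(A_p^0)^2\|\leq0.085$. A word of length three with at most one switch contains two equal consecutive letters. Separating the terms that involve the coupling, we get
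\[
a_3^*\leq1.21\cdot0.085+(1.22^3-1.21^3)<0.15.
\]
Hence $\rho(N,3)^2<0.29$, and dwell-time $3$ admits a $0.29$-ABC for every $N$.

\subsection{Relay Cascades with Linear Dwell-Time}\label{sec:relay}
Fix $m\geq1$ and $g>1$. Let $P=\{1,\dots,m+1\}$, and let $e_1,\dots,e_{m+1}$ be the standard basis of $\R^{m+1}$. Put
\[
A_p^-=g\,e_{p+1}e_p^{\top}\quad(1\leq p\leq m),\qquad A^0_{m+1}=g\,e_1e_{m+1}^{\top},
\]
and let all other matrices $A_p^-,A_p^0,A_p^+$ vanish. Call the vector $e_p$ at site $i$ a packet in phase $p$. For $p\leq m$, it moves to site $i+1$ and phase $p+1$, provided that site $i+1$ is in mode $p$. In phase $m+1$, it pauses and returns to phase $1$, provided that its own site is in mode $m+1$. Each successful step multiplies it by $g$. Otherwise it is destroyed.

A site at which a packet arrives and pauses must switch from $m$ to $m+1$ at that moment. Thus $A(p)^{m+2}=0$ for every configuration, and $\rho_0=0$. On the chain, a one-shot signal can keep a packet alive forever, so $\rho_*=g$.

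Let $m$ divide $N$. A surviving packet completes a revolution in $N(m+1)/m$ steps and always pauses at the same sites. These sites must switch at least twice per revolution, so $2k_d\leq N(m+1)/m$. If this inequality fails, all long products vanish and $\rho(N,k_d)=0$. If it holds, we reset these sites after half a revolution (rounded down) and keep the other modes constant, which gives $\rho(N,k_d)=g$. By Proposition~\ref{prop:abc},
\[
k_d^*(N,\kappa)=\Big\lfloor\frac{m+1}{2m}\,N\Big\rfloor+1\qquad\text{for }m\mid N\text{ and }0<\kappa<1.
\]
Since $m$ is arbitrary, the factor $1/2$ in Theorem~\ref{thm:main} is optimal.

For $m=1$ and $N=500$, this ring has the same size, dimension and number of modes as the cascade of~\cite{NSZ}. It needs dwell-time $501$. If all subsystems shared a single counter, dwell-time $3$ would suffice.

\section{Discussion}
For rings of identical linear subsystems under Assumption~\ref{ass}, and off one critical rate, the dwell-time needed for a barrier certificate is either bounded or proportional to the number of subsystems. Periodic switching waves account for the second case completely. We have not determined what happens at $\kappa=\rho_*^2$. Our proof also gives no a priori bound on the periods of a nearly optimal wave, and hence none on the running time in Theorem~\ref{thm:decide}. It remains open which growth orders of the dwell-time occur for grids and for nonlinear subsystems.

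\begin{thebibliography}{AKKRS09}

\bibitem[AKKRS09]{AKKRS} L.~Adleman, J.~Kari, L.~Kari, D.~Reishus, and P.~Sos\'ik. The undecidability of the infinite ribbon problem: implications for computing by self-assembly. \emph{SIAM J. Comput.}, 38(6), 2009.

\bibitem[BD19]{BD} L.~Backes and D.~Dragi\v{c}evi\'c. Periodic approximation of exceptional Lyapunov exponents for semi-invertible operator cocycles. \emph{Ann. Acad. Sci. Fenn. Math.}, 44, 2019. arXiv:1708.00487.

\bibitem[BT00]{BT} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41:135--140, 2000.

\bibitem[BW92]{BW} M.~A. Berger and Y.~Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166:21--27, 1992.

\bibitem[GTQ14]{GTQ} C.~Gonz\'alez-Tokman and A.~Quas. A semi-invertible operator Oseledets theorem. \emph{Ergodic Theory Dynam. Systems}, 34, 2014. arXiv:1105.5609.

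\bibitem[Hes03]{Hes} J.~P. Hespanha. Root-mean-square gains of switched linear systems. \emph{IEEE Trans. Automat. Control}, 48(11), 2003.

\bibitem[HM99]{HM} J.~P. Hespanha and A.~S. Morse. Stability of switched systems with average dwell-time. In \emph{Proc. 38th IEEE Conference on Decision and Control}, 1999.

\bibitem[Kal11]{Kalinin} B.~Kalinin. Liv\v{s}ic theorem for matrix cocycles. \emph{Ann. of Math.}, 173, 2011.

\bibitem[LSZ20]{LSZ} A.~Lavaei, S.~Soudjani, and M.~Zamani. Compositional abstraction-based synthesis for networks of stochastic switched systems. \emph{Automatica}, 114, 2020.

\bibitem[Lur07]{Lurie} K.~A. Lurie. \emph{An Introduction to the Mathematical Theory of Dynamic Materials}. Springer, 2007.

\bibitem[Mor12]{Morris} I.~D. Morris. The generalised Berger--Wang formula and the spectral radius of linear cocycles. \emph{J. Funct. Anal.}, 262, 2012. arXiv:0906.2915.

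\bibitem[NSZ20]{NSZ} A.~Nejati, S.~Soudjani, and M.~Zamani. Compositional construction of control barrier certificates for large-scale stochastic switched systems. arXiv version, May 2020.

\bibitem[SS01]{SS} B.~Sandstede and A.~Scheel. On the structure of spectra of modulated travelling waves. \emph{Math. Nachr.}, 232, 2001.

\bibitem[SSNZ21]{SSNZ} M.~Sharifi, A.~Swikir, N.~Noroozi, and M.~Zamani. Compositional construction of abstractions for infinite networks of discrete-time switched systems. arXiv:2101.08873, 2021.

\bibitem[SZ19]{SZ} A.~Swikir and M.~Zamani. Compositional synthesis of symbolic models for networks of switched systems. \emph{IEEE Control Systems Letters}, 3(4), 2019.

\bibitem[Wir05]{Wirth} F.~Wirth. A converse Lyapunov theorem for linear parameter-varying and linear switching systems. \emph{SIAM J. Control Optim.}, 44(1), 2005.

\bibitem[YL15]{YL} G.~Yang and D.~Liberzon. A Lyapunov-based small-gain theorem for interconnected switched systems. \emph{Systems Control Lett.}, 78, 2015.

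\end{thebibliography}

\section{Appendix}

\subsection{Elementary Estimates}

\begin{proof}\textbf{(Proposition~\ref{prop:abc})}
Fix $N$, and let $\rho(N,k_d)<\theta<\sqrt\kappa$. Define
\[
V(x,p,l)=\sup\ \theta^{-t}\|\Phi_\p(t,0)x\|,
\]
over all $t\geq0$ and all admissible mode sequences starting from $(p,l)$. This is a norm in $x$ with $\|x\|\leq V\leq C\|x\|$. For every admissible successor, $V(A(p)x,p',l')\leq\theta V(x,p,l)$. By Minkowski's inequality, there is $c$ such that
\[
\big(\E\,V(x',p',l')^2\big)^{1/2}\leq\theta V(x,p,l)+c\leq\max\Big\{\sqrt\kappa\,V(x,p,l),\frac{c\sqrt\kappa}{\sqrt\kappa-\theta}\Big\}.
\]
Thus $V^2$ is a $\kappa$-ABC.

Conversely, let a $\kappa$-ABC be given, and fix a deterministic signal with dwell-time $k_d$. Iterating~\eqref{eq:drift} yields
\[
\underline c\,\E\|x(t)\|^2\leq\overline c\,\kappa^t(1+\|x(0)\|^2)+\psi/(1-\kappa).
\]
The difference $x(t)-\Phi_\p(t,0)x(0)$ does not depend on $x(0)$. Scaling $x(0)$ to infinity gives $\underline c\,\|\Phi_\p(t,0)\|^2\leq\overline c\,\kappa^t$. Hence $\rho(N,k_d)^2\leq\kappa$.
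\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:basic})}
Part (a) follows by expanding the product over nearest-neighbor paths. A signal on $\Z_N$ lifts to an $N$-periodic signal on $\Z$, and lifting does not decrease $\|\Phi_\p(t,s)\|$. To see this, apply the lifted operator to $h$ consecutive periods of a periodic vector and let $h\to\infty$. It therefore suffices to treat the chain. For (b), choose $C_0$ with $a_t^0\leq C_0\theta_0^t$ for all $t$, and split the product at the switching times. For (c), note that the restriction of $\p$ to $[s,t)$ extends to a one-shot signal.
\end{proof}

\subsection{Existence of Switching Waves}

Throughout this subsection, all signals are one-shot signals on the chain. We fix
\[
\rho_0<\theta_0<\rho_*<\theta
\]
and take $C_0$ from Lemma~\ref{lem:basic}(b). Constants $C$ may depend on $\theta$, whereas $C_0$ does not.

\medskip\noindent{\bf Transfer operators along the chain.}
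For a signal $\p$, define an operator on space-time sequences $x\in\ell^2(\Z\times\Z;\R^n)$ by
\[
(Kx)(k,\cdot)=\theta^{-1}A(\p(k-1,\cdot))\,x(k-1,\cdot).
\]
There is $q\in(0,1)$ such that $\|K^t\|\leq\theta^{-t}a_t^*\leq Cq^t$, uniformly in $\p$. Hence $G=(\mathrm{Id}-K)^{-1}=\sum_{t\geq0}K^t$ is uniformly bounded. Its block from $(s,j)$ to $(t,i)$ is $\theta^{s-t}\Phi_\p(t,s)_{ij}$ for $t\geq s$.

Let $\chi_i$ be the coordinate projection onto the sites $\geq i$. Let $Q_i$ be the projection onto the two sites $i-1,i$, and let $H_i\cong\ell^2(\Z;\R^{2n})$ be its range. Put $J_i=\chi_iK-K\chi_i$. Since the coupling is between nearest neighbors, $J_i=Q_iJ_iQ_i$, and $J_i$ involves only the modes of the sites $i-1$ and $i$. From $\chi_iG-G\chi_i=GJ_iG$ we obtain
\begin{equation}\label{eq:cut}
\chi_iGf=GJ_iQ_iGf\qquad\text{if $f$ is supported on the sites $<i$.}
\end{equation}
For $i<j$, define
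\begin{equation}\label{eq:theta}
\Theta_\p(j,i)=Q_jGJ_i=\sum_{t\geq j-i}Q_jK^{t-1}J_i:\ H_i\to H_j.
\end{equation}
The terms with $t<j-i$ vanish because $K$ moves by at most one site. By~\eqref{eq:cut},
\begin{equation}\label{eq:cocycle}
\Theta_\p(h,i)=\Theta_\p(h,j)\,\Theta_\p(j,i),\qquad i<j<h.
\end{equation}

Write $\Theta_\p(j,i)[k,k']$ for the $2n\times2n$ entry from time $k'$ to time $k$. The $t$-th term of~\eqref{eq:theta} is a weighted shift, and consists of the entries with $k-k'=t$. These entries depend on a fixed finite set of sites during the times $[k-t,k)$. Each of those sites switches at most once. So all but finitely many of these entries equal entries of constant configurations, and have norm at most $C(\theta_0/\theta)^t$. Summing over $t$ gives
\begin{equation}\label{eq:ess}
\|\Theta_\p(j,i)\|_{\mathrm{ess}}\leq C(\theta_0/\theta)^{j-i}.
\end{equation}

By~\eqref{eq:cocycle} and translation invariance, the limit
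\[
\Lambda_+(\theta)=\lim_{L\to\infty}\frac1L\log\sup_\p\|\Theta_\p(L,0)\|\in[-\infty,0)
\]
exists and equals the infimum over $L$. Let $\Lambda_-(\theta)$ be the same quantity for the mirror image. The first lemma expresses that growth in excess of $\rho_0$ must travel, because it uses up switches.

\begin{lemma}\label{lem:travel}
One has
\[
\max\{\Lambda_+(\theta),\Lambda_-(\theta)\}\geq-\eta(\theta),\qquad\text{where}\quad\eta(\theta)=\frac{\log(\theta/\rho_*)}{\log(\rho_*/\theta_0)}\,\log C_0.
\]
\end{lemma}

\begin{proof}
Suppose that both exponents are smaller than $-\eta$ for some $\eta>0$. We show that $\eta\leq\eta(\theta)$. If $f$ is supported on site $j$ and $i\geq j+2$, then $Q_iGf=\Theta_\p(i,j+1)Q_{j+1}Gf$ by~\eqref{eq:cut}. Together with the same identity for the mirror image and the boundedness of $G$, this gives $C_1\geq1$ such that
\begin{equation}\label{eq:decay}
\|\Phi_\p(t,s)_{ij}\|\leq C_1\theta^{t-s}e^{-\eta|i-j|}
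\end{equation}
for all $\p,t,s,i,j$.

Fix $w,r\geq1$. Each block of $\Phi_\p(rw,0)$ is a sum of products
\[
Z=\Phi_\p(rw,(r-1)w)_{z_rz_{r-1}}\cdots\Phi_\p(w,0)_{z_1z_0},\qquad|z_j-z_{j-1}|\leq w.
\]
Put $D=\sum_j|z_j-z_{j-1}|$. By~\eqref{eq:decay},
\[
\|Z\|\leq C_1^r\,\theta^{rw}e^{-\eta D}.
\]
On the other hand, $Z$ depends on at most $D+2w+1$ sites. Make the modes of all other sites constant. This leaves $Z$ unchanged and at most $D+2w+1$ switches in total. Applying Lemma~\ref{lem:basic}(b) to each factor gives
\[
\|Z\|\leq C_0^{r+D+2w+1}\,\theta_0^{rw}.
\]
Take the geometric mean of the two bounds with weights $1-\xi$ and $\xi=\eta/(\eta+\log C_0)$. The dependence on $D$ cancels. There are $(2w+1)^r$ paths with a prescribed first point, and equally many with a prescribed last point. By Schur's test,
\[
a^*_{rw}\leq C_0^{2w+1}\big((2w+1)C_0C_1\big)^r\big(\theta^{1-\xi}\theta_0^{\xi}\big)^{rw}.
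\]
Letting $r\to\infty$ and then $w\to\infty$, we get $\rho_*\leq\theta^{1-\xi}\theta_0^\xi$. This is equivalent to $\eta\leq\eta(\theta)$.
\end{proof}

The second lemma shows that distant sites have a small effect in a \emph{multiplicative} sense, uniformly in the length of the segment.

\begin{lemma}\label{lem:local}
Let $L,r\geq1$, and let $\p$ and $\p'$ agree on the sites $-r,\dots,L+r$. Then
\[
\Theta_{\p'}(L,0)=(\mathrm{Id}+E_1)\,\Theta_\p(L,0)\,(\mathrm{Id}+E_2)
\]
for operators $E_1$ on $H_L$ and $E_2$ on $H_0$ of norm at most $Cq^r$. The constant $C$ does not depend on $L$, $r$, or the signals.
\end{lemma}

\begin{proof}
Being one-shot is a condition on each site separately, so we may change one side at a time. Let $K',G'$ belong to $\p'$, and put $\Delta=K'-K$. The operators $J_0$ and $J_L$ are the same for both signals.

If the signals differ only on sites $<-r$, then the range of $\Delta$ is supported there. By~\eqref{eq:cut}, $Q_LG\Delta=\Theta_\p(L,0)Q_0G\Delta$. The identity $G'=G+G\Delta G'$ gives
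\[
\Theta_{\p'}(L,0)=\Theta_\p(L,0)\,(\mathrm{Id}+Q_0G\Delta G'J_0).
\]
If they differ only on sites $>L+r$, then $\Delta=\Delta\chi_L$. By~\eqref{eq:cut}, $\Delta GJ_0=\Delta GJ_L\Theta_\p(L,0)$. The identity $G'=G+G'\Delta G$ gives
\[
\Theta_{\p'}(L,0)=(\mathrm{Id}+Q_LG'\Delta GJ_L)\,\Theta_\p(L,0).
\]
Only powers $K^t$ and $(K')^t$ with $t\geq r$ contribute to $Q_0G\Delta$ and $Q_LG'\Delta$, respectively. This proves the norm bounds.
\end{proof}

\medskip\noindent{\bf A stationary moving frame.}
Let $\mathcal S\subset P^\Z$ be the set of sequences with at most one switch. It is countable, and compact in the product topology. Consider the Polish space $\Omega=(\mathcal S\times\N_{\geq1})^\Z$ with the left shift $\sigma$. A point $\omega=(s_i,d_i)_{i\in\Z}$ determines times $\tau_i$ and a signal $\p_\omega$ by
\[
\tau_0=0,\qquad\tau_{i+1}=\tau_i+d_i,\qquad\p_\omega(k,i)=s_i(k-\tau_i).
\]
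If $\omega$ has period $L$, then $\p_\omega$ is a switching wave with $T=\tau_L\geq L$. With $(U_{t,j}x)(k,i)=x(k+t,i+j)$, define
\[
\cL_\omega^{(j)}=U_{\tau_j,j}\,\Theta_{\p_\omega}(j,0):\ H_0\to H_0.
\]
These operators are uniformly bounded, and $\cL_\omega^{(j+h)}=\cL_{\sigma^j\omega}^{(h)}\cL_\omega^{(j)}$ by~\eqref{eq:cocycle}. Each of their entries is a locally constant function of $\omega$. Since $H_0$ is separable, the cocycle is strongly measurable.

The space $\Omega$ is not compact, and $\|\cL_\omega^{(j)}\|$ need not be upper semicontinuous. To obtain a maximizing measure, we choose the times $\tau_i$ so that they follow the growth.

\begin{lemma}\label{lem:measure}
Suppose that $\Lambda=\Lambda_+(\theta)>-\infty$. There is an ergodic $\sigma$-invariant Borel probability measure on $\Omega$ for which $\frac1j\log\|\cL_\omega^{(j)}\|\to\Lambda$ almost everywhere.
\end{lemma}

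\begin{proof}
Let $L$ be a power of two, and choose $\p$ with $\|\Theta_\p(L,0)\|\geq e^{\Lambda L}/2$. There is an integer $D$, independent of $L$, such that the terms of~\eqref{eq:theta} with $t>DL$ have total norm at most $e^{\Lambda L}/4$. After a shift of time, there are therefore $\tau_0=0$ and $\tau_L\leq DL$ with
\[
\|\Theta_\p(L,0)[\tau_L,\tau_0]\|\geq e^{\Lambda L}/(4DL).
\]

We choose $\tau_0<\tau_1<\dots<\tau_L$ by bisection. Write $F(i,h)=\log\|\Theta_\p(h,i)[\tau_h,\tau_i]\|$. Suppose that $\tau_i,\tau_h$ have been chosen for a dyadic interval $[i,h]$ with midpoint $j$, and that $F(i,h)$ is finite. By~\eqref{eq:cocycle},
\[
\Theta_\p(h,i)[\tau_h,\tau_i]=\sum_{\tau_i<k<\tau_h}\Theta_\p(h,j)[\tau_h,k]\ \Theta_\p(j,i)[k,\tau_i].
\]
Let $\tau_j$ be the index of a term of largest norm. Then
\[
F(i,j)+F(j,h)\geq F(i,h)-\log(\tau_h-\tau_i).
\]
By concavity, the losses $\log(\tau_h-\tau_i)$ over the $L/u$ dyadic intervals of length $u$ sum to at most $(L/u)\log(Du)$. Hence, for every power of two $w\leq L$,
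\begin{equation}\label{eq:bisect}
\frac1L\sum_{j=0}^{L/w-1}F(jw,(j+1)w)\geq\Lambda-\frac{\log(4DL)}L-\varepsilon_w,
\end{equation}
where $\varepsilon_w=\sum_{u=2w,4w,\dots}u^{-1}\log(Du)$ tends to zero as $w\to\infty$.

Extend $(\tau_i)$ to $\Z$ with increments $1$, and let $\omega^L\in\Omega$ encode these times and $\p$. Then $F(i,i+w)=f_w(\sigma^i\omega^L)$, where $f_w(\omega)=\log\|\cL_\omega^{(w)}[0,0]\|$. The function $f_w$ takes values in $[-\infty,\infty)$, is locally constant, and is bounded above. Consider the probability measures
\[
\nu_{L,w}=\frac wL\sum_{j=0}^{L/w-1}\delta_{\sigma^{jw}\omega^L}.
\]
Under $\nu_{L,w}$, every coordinate $d_i$ has mean at most $Dw+1$. For fixed $w$, these measures are thus tight. Along a subsequence of $L$, they converge weakly to limits $\nu_w$ for all powers of two $w$. The measure $\nu=\nu_1$ is invariant, and $\nu=\frac1w\sum_{i=0}^{w-1}\sigma^i_*\nu_w$. By~\eqref{eq:bisect} and the portmanteau theorem,
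\begin{equation}\label{eq:aligned}
\int\log\|\cL_\omega^{(w)}\|\,d\nu_w\geq\int f_w\,d\nu_w\geq w(\Lambda-\varepsilon_w).
\end{equation}

Fix $j\geq1$ and $B>0$, and put $g(\omega)=\max\{\log\|\cL_\omega^{(j)}\|,-B\}$. For each of the $j$ possible offsets, split $[0,w]$ into intervals of length $j$ and at most two shorter ones. Adding the resulting submultiplicative bounds gives
\[
j\log\|\cL_\omega^{(w)}\|\leq\sum_{i=0}^{w-1}g(\sigma^i\omega)+C(j,B).
\]
Integrate against $\nu_w$, divide by $w$, and let $w\to\infty$. By~\eqref{eq:aligned}, $\int g\,d\nu\geq j\Lambda$. Letting $B\to\infty$, we obtain $\int\log\|\cL_\omega^{(j)}\|\,d\nu\geq j\Lambda$ for every $j$.

By Kingman's theorem, $\frac1j\log\|\cL_\omega^{(j)}\|$ converges $\nu$-almost everywhere to a limit of mean at least $\Lambda$. This limit is at most $\Lambda$ by the definition of $\Lambda_+$, so it equals $\Lambda$ almost everywhere. Almost every ergodic component of $\nu$ has the required property.
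\end{proof}

We use the following special case of~\cite[Theorems 2.8 and 2.10, Lemma 2.12]{GTQ}. The index of compactness used there is at most the essential norm.

\begin{theorem}[\cite{GTQ}]\label{thm:met}
Let $\sigma$ be an invertible ergodic measure-preserving map of a Lebesgue probability space. Let $\cL$ be a strongly measurable cocycle over $\sigma$ on a separable Hilbert space $H$, with $\sup_\omega\|\cL_\omega^{(1)}\|<\infty$. Suppose that, almost everywhere,
\[
\Lambda=\lim_j\tfrac1j\log\|\cL_\omega^{(j)}\|>\limsup_j\tfrac1j\log\|\cL_\omega^{(j)}\|_{\mathrm{ess}}.
\]
Then there are $\Lambda'<\Lambda$ and, almost everywhere, a splitting $H=Y(\omega)\oplus V(\omega)$ into closed subspaces with the following properties. The space $Y(\omega)$ has constant finite positive dimension, depends measurably on $\omega$, and satisfies $\cL_\omega^{(1)}Y(\omega)=Y(\sigma\omega)$. For $y\in Y(\omega)\setminus\{0\}$ and $v\in V(\omega)$,
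\[
\lim_j\tfrac1j\log\|\cL_\omega^{(j)}y\|=\Lambda,\qquad\limsup_j\tfrac1j\log\|\cL_\omega^{(j)}v\|\leq\Lambda'.
\]
\end{theorem}

\begin{proof}\textbf{(Theorem~\ref{thm:wave})}
Since $\eta(\theta)\to0$ as $\theta\downarrow\rho_*$, we may take $\theta$ so close to $\rho_*$ that $-\eta(\theta)>\log(\theta_0/\theta)$. Mirroring preserves waves and their growth rates. By Lemma~\ref{lem:travel}, we may therefore assume that $\Lambda=\Lambda_+(\theta)\geq-\eta(\theta)$. In view of~\eqref{eq:ess}, Theorem~\ref{thm:met} applies to the completion of the measure from Lemma~\ref{lem:measure}.

Fix $0<\varepsilon<(\Lambda-\Lambda')/2$. For almost every $\omega$ and all large $L$,
\begin{equation}\label{eq:rates}
\begin{aligned}
\|\cL_\omega^{(L)}y\|&\geq e^{(\Lambda-\varepsilon)L}\|y\|&&\text{for all }y\in Y(\omega),\\
\|\cL_\omega^{(L)}v\|&\leq C(\omega)e^{(\Lambda-2\varepsilon)L}\|v\|&&\text{for all }v\in V(\omega).
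\end{aligned}
\end{equation}
For the first bound, write the cocycle on $Y$ in a measurable orthonormal basis. By the finite-dimensional Oseledets theorem, all its singular values have exponent $\Lambda$. The second bound follows from the uniform boundedness principle.

The alphabet of $\Omega$ is countable, and the subspaces of $H_0$ of a given finite dimension form a separable metric space. Poincar\'e recurrence thus gives the following for almost every $\omega$. For all $r\geq1$ and $\delta>0$, there are infinitely many $L$ with
\begin{equation}\label{eq:return}
\omega_{L+i}=\omega_i\ \text{ for }|i|\leq r,\qquad\dist(y,Y(\omega))\leq\tfrac\delta4\|y\|\ \text{ for }y\in Y(\sigma^L\omega).
\end{equation}

Fix $\omega$ with all these properties. Let $\Pi$ be the projection onto $Y(\omega)$ along $V(\omega)$, and consider the cone
\[
\mathcal C=\{u\in H_0:\ \|u-\Pi u\|\leq\|\Pi u\|\}.
\]
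Choose $\delta\in(0,1)$ with $\delta\|\mathrm{Id}-\Pi\|\leq1/2$. Then every $u$ with $\dist(u,Y(\omega))\leq\delta\|u\|$ belongs to $\mathcal C$.

Let $L>r$ satisfy~\eqref{eq:return}, and let $\omega'$ be the $L$-periodic sequence that agrees with $\omega$ on $[0,L)$. It agrees with $\omega$ on $[-r,L+r]$. Hence the wave $\p'=\p_{\omega'}$ agrees with $\p_\omega$ on these sites, and both sequences have the same $\tau_L$. By Lemma~\ref{lem:local} and the invariance of the spectral radius under cyclic permutation of factors,
\[
\spr\big(\cL_{\omega'}^{(L)}\big)=\spr(W),\qquad\text{where}\quad W=(\mathrm{Id}+E)\cL_\omega^{(L)},\quad\|E\|\leq Cq^r.
\]

For $u\in\mathcal C$, put $y=\cL_\omega^{(L)}\Pi u\in Y(\sigma^L\omega)$. By~\eqref{eq:rates},
\[
\|y\|\geq\tfrac12e^{(\Lambda-\varepsilon)L}\|u\|,\qquad\|\cL_\omega^{(L)}u-y\|\leq C(\omega)e^{-\varepsilon L}\|y\|.
\]
Choose first $r$ and then $L$ so large that $\|Wu-y\|\leq\frac\delta4\|y\|$ for all $u\in\mathcal C$, and $e^{\varepsilon L}\geq4$. Then $\|Wu\|\geq\frac12\|y\|$, and~\eqref{eq:return} gives
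\[
\dist(Wu,Y(\omega))\leq\tfrac\delta2\|y\|\leq\delta\|Wu\|.
\]
So $W$ maps $\mathcal C$ into itself, and $\|Wu\|\geq e^{(\Lambda-2\varepsilon)L}\|u\|$ on $\mathcal C$. Iterating, we conclude that
\begin{equation}\label{eq:spr}
\spr\big(\cL_{\omega'}^{(L)}\big)\geq e^{(\Lambda-2\varepsilon)L}.
\end{equation}

It remains to pass from space to time. Let $\rho(\p')<\gamma<\theta$. By periodicity, $\|\Phi_{\p'}(t,s)\|\leq C'\gamma^{t-s}$ for all $t\geq s$. Then~\eqref{eq:theta} gives
\[
\big\|\big(\cL_{\omega'}^{(L)}\big)^j\big\|=\|\Theta_{\p'}(jL,0)\|\leq C''(\gamma/\theta)^{jL},
\]
with $C''$ independent of $j$. Comparing with~\eqref{eq:spr} and letting $\gamma\downarrow\rho(\p')$, we get
\[
\rho(\p')\geq\theta e^{\Lambda-2\varepsilon}\geq\rho_*e^{-\eta(\theta)-2\varepsilon}.
\]
Both $\varepsilon$ and $\eta(\theta)$ can be made arbitrarily small, which proves the theorem.
\end{proof}

\subsection{From Waves to Rings}

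Let $\p$ be a switching wave. After mirroring, we may assume that $v=L/T\in(0,1]$. Let $\alpha_i$ and $\beta_i$ be the initial and final modes of site $i$. Both sequences are $L$-periodic. By periodicity, there is an integer $D$ such that site $i$ can switch at time $k$ only if $|i-vk|\leq D$. Thus
\begin{equation}\label{eq:front}
\p(k,i)=\alpha_i\ \text{ if }i-vk>D,\qquad\p(k,i)=\beta_i\ \text{ if }i-vk<-D.
\end{equation}
Let $F_j$ be obtained from $M^j$ by replacing the block rows with $|i|>3jT+D$ by zero. It has finitely many nonzero entries. The removed rows on the right are rows of $S^{jL}A(\alpha)^{jT}$, and those on the left are rows of $S^{jL}A(\beta)^{jT}$. Hence
\begin{equation}\label{eq:finite}
\|M^j-F_j\|\leq2a^0_{jT}.
\end{equation}
The essential spectral radius of $M$ is therefore at most $\rho_0^T$. Consequently, the spectrum of $M$ in $\{|z|>\rho_0^T\}$ consists of isolated eigenvalues.

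\begin{proof}\textbf{(Theorem~\ref{thm:wrap})}
Define
\[
\p_N(k,i)=\p(k,i-jN),\quad\text{where $j\in\Z$ is determined by }-\tfrac N2\leq i-jN-vk<\tfrac N2.
\]
This signal is $N$-periodic in $i$ and invariant under $(k,i)\mapsto(k+T,i+L)$. Site $i$ can switch for two reasons. Either $\p(\cdot,i-jN)$ switches, in which case $vk$ is within $D$ of $i-jN$, or the index $j$ changes, in which case $vk$ is within $1$ of a point of $i+N/2+N\Z$. Distinct switches correspond to distinct points of $i+(N/2)\Z$. They are therefore at least $(N/2-2D-2)/v$ steps apart, as claimed.

To describe the side of the ring opposite to the wave, define on the chain
\[
\tilde\p_N(k,i)=\begin{cases}\alpha_i,&i-vk<N/2,\\ \beta_{i-N},&i-vk\geq N/2.\end{cases}
\]
This is a switching wave with the same $T$ and $L$. Let $\tilde M_N$ be its monodromy. Since $\tilde\p_{N+2L}(k,i+L)=\tilde\p_N(k,i)$, there are at most $2L$ operators $\tilde M_N$ up to conjugation by shifts.

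For $0\leq k<T$, the signal $\p_N$ agrees with $\p$ on $|i|<N/2-L$. By~\eqref{eq:front}, it agrees with $\tilde\p_N$ on $D+L<i<N-D$. All three monodromies have bandwidth at most $2T$. For large $N$, it follows that $M_N$ acts as $M$ on vectors supported in $[-N/3,N/3]$, and as $\tilde M_N$ on vectors supported in $[N/6,5N/6]$. Choose functions $\varphi_1,\varphi_2:\Z_N\to[0,1]$, supported in these two arcs respectively, with $\varphi_1^2+\varphi_2^2=1$ and Lipschitz constants $O(1/N)$. Their commutators with $M_N$ have norm $O(1/N)$.

Since $\rho(\p)>\rho_0$, the operator $M$ has an eigenvalue $z_0$ with $|z_0|=\rho(\p)^T$. Let $u\in\ell^2$ be a corresponding unit eigenvector. There are arbitrarily small circles $\Gamma$ centered at $z_0$ that avoid the spectra of $M$ and of all $\tilde M_N$. Fix one, and choose $c>0$ such that the resolvents of these operators have norm at most $1/c$ on $\Gamma$. For $z\in\Gamma$, $j\in\{1,2\}$, and any vector $x$ on the ring,
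\[
c\|\varphi_jx\|\leq\|(z-M_N)\varphi_jx\|\leq\|\varphi_j(z-M_N)x\|+O(1/N)\|x\|.
\]
Since $\varphi_1^2+\varphi_2^2=1$, this gives $\|(z-M_N)x\|\geq\frac c2\|x\|$ for large $N$.

Suppose that $M_N$ has no eigenvalue inside $\Gamma$. The maximum principle then gives $\|(z_0-M_N)^{-1}\|\leq2/c$. Regard $\varphi_1u$ as a vector on the arc $[-N/3,N/3]$. It satisfies $\|(z_0-M_N)\varphi_1u\|=O(1/N)$ and $\|\varphi_1u\|\to1$, which is a contradiction for large $N$. Thus $M_N$ has an eigenvalue inside $\Gamma$ for all large $N$. Since $\Gamma$ is arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
For (i), choose $k_d$ with $(a^*_{k_d})^{1/k_d}<\sqrt\kappa$. Lemma~\ref{lem:basic}(c) and Proposition~\ref{prop:abc} give a $\kappa$-ABC for every $N$.

For the upper bound in (ii), fix $\theta_0\in(\rho_0,\sqrt\kappa)$. A signal with dwell-time $k_d$ has at most $N(1+t/k_d)$ switches in $(0,t)$. By Lemma~\ref{lem:basic}(b), $\rho(N,k_d)\leq\theta_0C_0^{N/k_d}$. This is smaller than $\sqrt\kappa$ once $k_d>N\log C_0/\log(\sqrt\kappa/\theta_0)$.

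For the lower bound, let $\rho_0<\gamma<\rho_*$. Theorem~\ref{thm:wave} gives a wave with $\rho(\p)>\gamma$. We have $T\geq|L|$ and $\|\Phi_{\p_N}(jT,0)\|=\|M_N^j\|$. So Theorem~\ref{thm:wrap} gives a constant $C_\gamma$ such that
\[
\rho(N,k_d)>\gamma\qquad\text{whenever }1\leq k_d\leq N/2-C_\gamma.
\]
Here $C_\gamma$ is enlarged so that the condition is empty for small $N$. Taking $\gamma=\sqrt\kappa$ and using Proposition~\ref{prop:abc} proves the lower bound. Letting $\gamma\uparrow\rho_*$ and using Lemma~\ref{lem:basic}(c) proves the last assertion.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:safety})}
For (i), choose $k_d$ with $a^*_{k_d}<1$. By Lemma~\ref{lem:basic}(c), there is $\theta<1$ with $\|\Phi_\p(t,s)\|\leq C\theta^{t-s}$ for all $N$ and all signals with dwell-time $k_d$. Each row has at most $n(2(t-s)+1)$ nonzero entries, so the induced maximum norm is at most $C(t-s+1)\theta^{t-s}$. This is summable. By variation of constants, every realization satisfies
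\[
\max_{0\leq k\leq T_d}\|x(k)\|_\infty\leq C\Big(1+\max_{0\leq k<T_d}\|\varsigma(k)\|_\infty\Big).
\]
A union bound over the $nNT_d$ Gaussian coordinates proves (i).

For (ii), take a wave with $\rho(\p)>1$, and let $t$ be the largest multiple of $T$ not exceeding $N/3$. By Theorem~\ref{thm:wrap}, there is $c>0$ such that $\|\Phi_{\p_N}(t,0)\|\geq e^{4cN}$ for large $N$, and no site switches twice in $(0,t)$. Restrict $\p_N$ to $[0,t)$, extend it by constants in both directions, and delay it by $k_d$. The result is one-shot and has no switch before $k_d$.

The noise at time $k_d-1$ enters $x(k_d+t)$ through the matrix $\Phi_{\p_N}(t,0)R$, where $R$ is block diagonal with blocks among the $R_p$. This matrix has norm at least $e^{3cN}$ for large $N$. Hence, for some unit vector $u$, the variable $\langle u,x(k_d+t)\rangle$ is Gaussian with standard deviation at least $e^{3cN}$. The probability that its absolute value is at most $\sqrt{nN}e^{cN}$ is at most $\sqrt{nN}e^{-2cN}\leq e^{-cN}$.
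\end{proof}

\subsection{Decidability}

\begin{proof}\textbf{(Theorem~\ref{thm:decide})}
Let $\bar a_t^0$ be $2t+1$ times the largest sum of absolute values of the entries in a block of $A(p)^t$, over all configurations. Define $\bar a_t^*$ in the same way from $\Phi_\p(t,0)$, over one-shot signals. By Lemma~\ref{lem:basic}(a), these rational numbers are computable. Moreover, $a_t^0\leq\bar a_t^0\leq(2t+1)n^2a_t^0$, and likewise for $a_t^*$. We run two searches in parallel.

The first looks for $t$ with $(\bar a_t^*)^2<\kappa^t$. It stops exactly when $\rho_*^2<\kappa$.

The second enumerates waves with $L>0$ for the chain and for its mirror image, integers $j\geq1$, and rationals $\varrho>\kappa^{T/2}$. It stops when $F_j$ has an eigenvalue of modulus greater than $\varrho^j$, has none of modulus $\varrho^j$, and satisfies
\begin{equation}\label{eq:test}
2\bar a^0_{jT}\,\|(z-F_j)^{-1}\|<1\qquad\text{for all }|z|=\varrho^j.
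\end{equation}
Since $F_j$ is a finite rational matrix extended by zero, this test is decidable by Tarski's theorem.

Suppose that the test succeeds. By~\eqref{eq:finite}, the circle $|z|=\varrho^j$ avoids the spectrum of every operator on the segment from $F_j$ to $M^j$. The spectral projection for the exterior of the circle varies continuously along this segment, so it remains nonzero. Thus $\spr(M)>\varrho$, and $\rho_*^2>\kappa$.

Conversely, let $\rho_*^2>\kappa$. By Theorem~\ref{thm:wave}, some wave has $\spr(M)>\kappa^{T/2}>\rho_0^T$. Choose a rational $\varrho\in(\kappa^{T/2},\spr(M))$ such that the circle $|z|=\varrho$ avoids the spectrum of $M$. Splitting $M$ into its parts inside and outside this circle shows that $\|(z-M^j)^{-1}\|\leq C\varrho^{-j}$ for $|z|=\varrho^j$ and large $j$. Also, $\bar a^0_{jT}=o(\varrho^j)$. By~\eqref{eq:finite}, the resolvent has norm at most $2C\varrho^{-j}$ on this circle along the whole segment from $M^j$ to $F_j$, for large $j$. So~\eqref{eq:test} holds, and $F_j$ has an eigenvalue outside the circle.

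Exactly one of the two searches therefore stops, and Theorem~\ref{thm:main} gives the answer.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:grid})}
Let $\mathcal T$ be a finite set of unit square tiles with labeled edges. A \emph{ribbon} is a sequence of tiles placed at pairwise distinct points $z_0,z_1,\dots$ of $\Z^2$, such that consecutive tiles are adjacent and match along their common edge. It is undecidable whether $\mathcal T$ admits an infinite ribbon~\cite{AKKRS}.

Given $\mathcal T$, let the state at site $i$ be $(u_i,y_i)\in\R^{\mathcal T}\times\R^{\mathcal T}$, and define the linear parts of the two modes by
\begin{align*}
\text{mode 1:}&\qquad u_i'(a)=2\sum_{(j,b)}y_j(b),\qquad y_i'=0,\\
\text{mode 2:}&\qquad u_i'=0,\qquad y_i'=2u_i.
\end{align*}
The sum runs over the neighbors $j$ of $i$ and the tiles $b$ such that $b$ at $j$ matches $a$ at $i$.

Each entry of $\Phi_\p(t,0)$ is $2^t$ times the number of walks of length $t$ between two coordinates that the signal allows. Such walks alternate between $u$- and $y$-coordinates. A passage $y_j\to u_i\to y_i$ requires site $i$ to be in mode $1$ and then in mode $2$, so it uses a switch of $i$. Every walk of length three contains a passage. Hence $A(p)^3=0$.

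Suppose that there is no infinite ribbon. By K\H{o}nig's lemma, there is $r$ such that no ribbon has $r$ tiles. Put $k_d=2r+1$. A walk of length $k_d$ contains $r$ consecutive passages. Under dwell-time $k_d$, they occur at distinct sites of the torus. Lifting them to $\Z^2$ would give a ribbon with $r$ tiles. So no such walk exists, and (a) holds.

Suppose that there is an infinite ribbon $z_0,z_1,\dots$. On $\Z_h^2$, put site $i$ in mode $2$ during the intervals $[2j,2j+h)$ for which $z_j\equiv i\pmod h$, and in mode $1$ otherwise. Distinct points of $\Z^2$ that are congruent modulo $h$ are at least $h$ lattice steps apart. The intervals belonging to one site therefore start at least $2h$ apart, and the signal has dwell-time $h$. Site $z_j$ is in mode $1$ at time $2j-1$ and in mode $2$ at time $2j$. Thus the signal allows the infinite walk that starts at the $u$-coordinate of the first tile and follows the ribbon. This gives $\|\Phi_\p(t,0)\|\geq2^t$, and (b) holds.

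An algorithm distinguishing (a) from (b) would therefore decide the infinite ribbon problem.
\end{proof}

\end{document}
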